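\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Layer-wise Partial Model Training in Federated Learning: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) trains one model on data held by many devices, some of which may be too slow to update the whole model. Federated Partial Model Training (FedPMT), due to Wu, Wang, and Narayana, lets such devices update only the last layers. We give a short, self-contained proof of its $\mathcal{O}(1/T)$ convergence theorem for smooth and strongly convex losses. The idea is to measure the error of each device in the seminorm defined by its own aggregation weights. The masks then drop out of the local steps, and aggregation cannot increase the total error. No variance bound for the aggregated gradient and no virtual averaged model is needed. Our constant is smaller than the original one and is linear, rather than quadratic, in the number of local steps. The printed theorem omits a factor $L$ and leaves implicit two hypotheses that its proof uses. We restore all three and show by examples that none can be dropped.
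\end{abstract}

\section{Introduction}
In Federated Learning (FL), a server repeatedly sends a model to a group of devices, each device improves it on private data, and the server combines the results \cite{FedAvg}. A round lasts as long as its slowest device. Wu, Wang, and Narayana \cite{FedPMT} shorten the round by letting weak devices stop back-propagation early. In their method, FedPMT, each layer is averaged over the devices that updated it. Their main theorem bounds the expected loss gap after $T$ rounds by an explicit constant times $1/T$.

The difficulty in the analysis is that different layers are averaged over different sets of devices. The proof in \cite{FedPMT} aggregates first and expands the squared error afterwards. It must therefore bound the variance and the norm of the aggregated gradient layer by layer, move an inner product from the global model to the local models, and move the resulting losses back again.

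We reverse the order. Each coordinate of the new global model is a convex combination of local coordinates, so its squared error is at most a weighted sum of local squared errors. We follow this sum through the local steps. The inner product that appears is exactly the one controlled by the hypothesis of \cite{FedPMT}, and one tangent inequality completes the estimate.

This paper contributes the following.
\begin{itemize}
\item We prove the FedPMT theorem from first principles, with the original step sizes, any number of local steps, and heterogeneous data. The constant is smaller, the step size restriction is weaker, and random device selection is included.
\item We make the statement precise. The bound needs a factor $L$, which is lost in the last line of the original proof. It also needs a step size restriction, which that proof imposes. Finally, the inequality of \cite[Prop.~1]{FedPMT}, which defines the parameter $\varepsilon$ of the theorem, must be a hypothesis. Without it FedPMT need not converge to the optimum.
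\item We show that this hypothesis can be removed, at the price of another constant, when the masks are assigned independently of the devices.
\end{itemize}

\section{Related Work}
The relevant analyses fall into three groups. Table~\ref{tab} compares the closest ones.

\textbf{Virtual Averaged Models}: Stich \cite{Stich} and Li \textit{et al.} \cite{Li} analyze local Stochastic Gradient Descent (SGD) and Federated Averaging (FedAvg) through the average of the local models between synchronizations. The proof in \cite{FedPMT} adapts \cite{Li} to layer-wise weights, and it is the only earlier argument for the FedPMT bound that we know. From these works we keep the bound on a gradient by a loss gap and the closing induction.

\textbf{Partial Model Training}: Lang \textit{et al.} \cite{SALF} prove an $\mathcal{O}(1/T)$ rate for layer-wise aggregation with one local step and independent, uniformly distributed depths. They use an unbiasedness lemma and a variance lemma for the aggregate. Lee \textit{et al.} \cite{Embracing} obtain convergence to a neighborhood of a stationary point. Dabaja and El-Azouzi \cite{FedPLT} analyze fixed masks under an additional alignment assumption on the masked gradients. They also observe that the uneven exposure of layers in FedPMT can bias training.

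\textbf{Direct Analysis of Local Steps}: Our tools have precedents without masks. Qin \textit{et al.} \cite{Qin} relate the progress of individual devices directly to that of the server, when all losses share a minimizer. Comparing inner iterates with the start of a cycle by a tangent inequality is the method of Nedi\'c and Bertsekas \cite{NB}, and Karimireddy \textit{et al.} \cite{Scaffold} likewise anchor FedAvg at the start of a round. Rakhlin \textit{et al.} \cite{RSS} use the fact that bounded gradients and strong convexity bound the distance to the optimum. What we add is a separate seminorm for each device, which lets these tools handle layer-wise aggregation.

\begin{table*}[t]
\centering
\caption{The closest convergence analyses}
\label{tab}
\begin{tabular}{lccll}
\hline
Analysis & Masks & Local steps & Distinguishing condition & Quantity followed\\
\hline
Li \textit{et al.} \cite{Li} & No & Any & Bounded gradients & Error of a virtual average\\
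Qin \textit{et al.} \cite{Qin} & No & Any & Common minimizer & Local errors\\
Lang \textit{et al.} \cite{SALF} & Yes & One & Independent uniform depths & Error of the aggregate\\
Wu \textit{et al.} \cite{FedPMT} & Yes & Any & Assumption~\ref{a5} for each device & Error of the aggregate, virtual average\\
This paper & Yes & Any & Assumption~\ref{a5} on average & Local errors in device seminorms\\
\hline
\end{tabular}
\end{table*}

\section{Preliminary}
\subsection{Federated Learning}
Each device $k$ in a finite set $\cK$ has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$. As in \cite{FedPMT}, the local datasets have equal sizes, so the objective is $F=\frac1{|\cK|}\sum_{k\in\cK}F_k$. Let $\w^*$ be its minimizer and let $F_k^*=\min F_k$. Data heterogeneity is measured by
\[
\Lambda=\frac1{|\cK|}\sum_{k\in\cK}\bigl(F_k(\w^*)-F_k^*\bigr)\ge0 .
\]

In round $t$ the server holds a model $\w^t$, and we write $\Gamma_t=\E\|\w^t-\w^*\|^2$. The server selects a set $\cS\subseteq\cK$ of fixed size, uniformly and independently of the past. Full participation, $\cS=\cK$, is allowed. We abbreviate the expected average over the participants by
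\[
\Eb\,X_k=\E\Bigl[\frac1{|\cS|}\sum_{k\in\cS}X_k\Bigr].
\]
This is an expectation with $k$ drawn uniformly from $\cS$, so the usual inequalities apply to it. Since $\cS$ is independent of $\w^t$, fixed functions $\phi_k$ satisfy
\begin{equation}\label{sample}
\Eb\,\phi_k(\w^t)=\E\Bigl[\frac1{|\cK|}\sum_{k\in\cK}\phi_k(\w^t)\Bigr].
\end{equation}

\subsection{System Heterogeneity}
Each participant works at one of the widths $\cI=\{1,\dots,|\cI|\}$. A larger width updates more layers, counted from the output, and width $|\cI|$ updates all of them. Let $p_i$ be the fixed fraction of participants with width $i$, where $p_{|\cI|}>0$. Put
\[
\rho=\frac1{p_{|\cI|}},\qquad
\psi=\sum_{i\in\cI}\frac1{p_i+\dots+p_{|\cI|}},
\]
so that $1\le\rho\le\psi$. The constant $\psi$ is that of \cite[Lemma~1]{FedPMT}. The appendix of \cite{FedPMT} uses the same letter for $|\cI||\cS|$ times this value. Our comparisons use only $\psi\ge\rho$ and hold for both definitions.

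\section{Partial Model Training}
\subsection{System Model}
Fix a round $t$. Device $k\in\cS$ has a mask $f_k$, with $f_k[l]=1$ if it updates layer $l$ and $f_k[l]=0$ otherwise. The product $a\circ\x$ multiplies layer $l$ of $\x$ by $a[l]$. Starting from $\w_k^0=\w^t$, the device takes $\tau$ steps
\begin{equation}\label{local}
\w_k^{r+1}=\w_k^r-\eta_t\,f_k\circ\g_k^r,\qquad 0\le r<\tau .
\end{equation}
The stochastic gradient $\g_k^r$ has mean $\nabla F_k(\w_k^r)$ given everything before step $r$, including $\cS$ and the masks. The server uses the weights $A_k[l]=f_k[l]/\sum_{j\in\cS}f_j[l]$. At least $|\cS|/\rho$ devices update each layer, so
\begin{equation}\label{weights}
\sum_{k\in\cS}A_k[l]=1,\qquad 0\le A_k[l]\le\frac{\rho}{|\cS|}.
\end{equation}
The next global model is\footnote{The update formulas of \cite{FedPMT} suppress the index $r$. They can also be read as sending only the last local gradient to the server. Appendix~\ref{last} proves the bound for that reading too.}
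\begin{equation}\label{agg}
\w^{t+1}=\w^t+\sum_{k\in\cS}A_k\circ(\w_k^\tau-\w^t)=\sum_{k\in\cS}A_k\circ\w_k^\tau .
\end{equation}

\subsection{Convergence Analysis}
Assumptions~\ref{a1} and~\ref{a2} concern all $k\in\cK$ and all $\w,\w'$. Assumptions~\ref{a3}--\ref{a5} concern only the iterates, for $1\le t\le T$ and $0\le r<\tau$.

\begin{ass}\label{a1}
\textbf{Strong convexity}. For some $\mu>0$,
$F_k(\w')\ge F_k(\w)+\langle\nabla F_k(\w),\w'-\w\rangle+\frac\mu2\|\w'-\w\|^2$.
\end{ass}

\begin{ass}\label{a2}
\textbf{Smoothness}.
$F_k(\w')\le F_k(\w)+\langle\nabla F_k(\w),\w'-\w\rangle+\frac L2\|\w'-\w\|^2$.
\end{ass}

\begin{ass}\label{a3}
\textbf{Bounded second moment}. $\Eb\|\g_k^r\|^2\le G^2$.
\end{ass}

\begin{ass}\label{a4}
\textbf{Bounded variance}. $\Eb\|\g_k^r-\nabla F_k(\w_k^r)\|^2\le\delta^2$.
\end{ass}

For the last assumption, define
\begin{align*}
h_k(\w)&=F_k(\w)-F_k(\w^*)+\tfrac\mu2\|\w-\w^*\|^2,\\
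H_r&=\Eb\,h_k(\w_k^r),\\
Q_r&=\E\sum_{k\in\cS}\langle\w_k^r-\w^*,A_k\circ\nabla F_k(\w_k^r)\rangle .
\end{align*}

\begin{ass}\label{a5}
\textbf{Retained information}. $Q_r\ge\varepsilon H_r$ for a constant $\varepsilon\in(0,1]$.
\end{ass}

Assumptions~\ref{a3} and~\ref{a4} are averages of the per-device assumptions of \cite{FedPMT}. Assumption~\ref{a5} follows by summing the inequality
\[
\langle\w_k^r-\w^*,A_k\circ\nabla F_k(\w_k^r)\rangle\ge\frac{\varepsilon}{|\cS|}h_k(\w_k^r)
\]
of \cite[Prop.~1]{FedPMT} and taking expectations. The theorem in \cite{FedPMT} invokes five assumptions, although only four are listed, and this inequality is its only definition of $\varepsilon$. We take it as the fifth. Section~\ref{ex1} shows that neither the inequality nor the theorem follows from the other four.

The proof rests on the seminorms
\[
\|\x\|_k^2=\langle\x,A_k\circ\x\rangle,\qquad k\in\cS .
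\]

\begin{prop}\label{jensen}
Any vectors $\x_k$, $k\in\cS$, satisfy
$\|\sum_kA_k\circ\x_k\|^2\le\sum_k\|\x_k\|_k^2$,
with equality if they are all equal.
\end{prop}

\begin{proof}
By \eqref{weights}, the weights in each coordinate form a probability vector. Apply the convexity of the square in each coordinate and add.
\end{proof}

\begin{lemma}\label{l1}
\textbf{(A priori bounds)}. Under Assumptions~\ref{a1} and~\ref{a3}, for $t\le T$ and $r<\tau$,
\begin{gather*}
\Eb\|\nabla F_k(\w_k^r)\|^2\le G^2,\qquad \mu^2\Gamma_t\le G^2,\\
\Eb\|\w_k^r-\w^t\|^2\le(r\eta_tG)^2 .
\end{gather*}
\end{lemma}

\begin{lemma}\label{l2}
\textbf{(Progress in one round)}. Under Assumptions~\ref{a1}--\ref{a5}, if $\eta_t\le\varepsilon/(2\rho L)$, then
\begin{equation}\label{round}
\Gamma_{t+1}\le(1-\tau\eta_t\mu\varepsilon)\Gamma_t+\tau\eta_t^2B,
\end{equation}
where $B=2(\tau-1)G^2+\rho(\delta^2+2L\Lambda)$.
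\end{lemma}

The lemmas are proved in Appendices~\ref{pl1} and~\ref{pl2}, and the theorem is deduced from them in Appendix~\ref{pt}.

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{a1}--\ref{a5} hold. Let $\eta_t=\frac{2}{\mu\varepsilon(t+\lambda)}$, with $\lambda>0$ such that $\eta_1\le\varepsilon/(2\rho L)$. Then
\begin{align}
&\E[F(\w^T)-F(\w^*)]\notag\\
&\quad\le\frac{L}{T+\lambda}\max\Bigl\{\frac{(\lambda+1)\Gamma_1}{2},\frac{2B}{\mu^2\varepsilon^2}\Bigr\}\label{new}\\
&\quad\le\frac{L}{T+\lambda}\Bigl(\frac{(\lambda+1)\Gamma_1}{2}+\frac{2\tilde\Delta}{\mu^2}\Bigr),\label{old}
\end{align}
where $\tilde\Delta=\Delta/\varepsilon^2$ and
\[
\Delta=8(\tau-1)^2G^2+2L(|\cI|\psi+|\cS|+\varepsilon)\Lambda+2\delta^2\psi .
\]
\end{theorem}

We compare this with \cite[Thm.~1]{FedPMT} in two respects.

1) \textit{The statement.} Inequality \eqref{old} is the bound of \cite{FedPMT} with the factor $L$ restored. It implies the printed bound when $L\le1$, and for $L>1$ the printed bound is false (Section~\ref{ex2}). The proof in \cite{FedPMT} requires
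\begin{equation}\label{oldstep}
\eta_t\le\frac{\varepsilon}{2L(|\cI|\psi+|\cS|)},
\end{equation}
which implies our restriction. Thus every step size schedule admitted there is covered. The sharper bound \eqref{new} shows that, apart from $\varepsilon$, the model splitting need only enter through the fraction of full-width devices.

2) \textit{The proof.} The original argument reaches its recursion through seventeen numbered displays, (B1)--(B2) and (C1)--(C15), many of them chains of inequalities. Ours needs the four relations \eqref{expand}--\eqref{tangent}. Proposition~\ref{jensen} replaces the layer-by-layer estimates for the aggregated gradient. The inner product never has to be moved between models, and no virtual model is formed. We use neither the nesting of the masks nor independence between the mini-batches of different devices.

The same expansion gives a rate when the later local steps are not assumed to satisfy Assumption~\ref{a5}. This is proved in Appendix~\ref{pc} and is not needed for Theorem~\ref{main}.

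\begin{cor}\label{cor}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and that Assumption~\ref{a5} holds for $r=0$. Then, for every $\lambda>0$, the step sizes $\eta_t=\frac{2}{\mu\varepsilon(t+\lambda)}$ give \eqref{new} with $B$ replaced by
\[
B'=\rho G^2\bigl(1+2(\tau-1)L/\mu\bigr).
\]
The condition for $r=0$ holds automatically, with $\varepsilon=1$, if all $F_k$ are equal, or if in each round the widths are dealt to the participants by an independent uniform permutation.
\end{cor}

\section{Numerical Examples}
Two exactly solvable examples justify our formulation of the theorem. Both use full participation and exact gradients.

\subsection{The Fifth Assumption}\label{ex1}
Take two devices and two scalar layers. With $\mathbf e=(1,0)$, let
\[
F_1(\w)=\tfrac12\|\w-\mathbf e\|^2,\qquad F_2(\w)=\tfrac12\|\w+\mathbf e\|^2,
\]
so that $\w^*=0$. Device 1 updates both layers and device 2 only the last. Start at $\w^1=\mathbf e$. The gradient of device 1 is zero, and the gradient $2\mathbf e$ of device 2 is removed by its mask. Hence the model never moves, for any $\tau$ and any step sizes.

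Assumptions~\ref{a1}--\ref{a4} hold with $\mu=L=1$, $G=2$, and $\delta=0$, but the loss gap equals $1/2$ for every $T$. Here $Q_r=0$ and $H_r=1$, so Assumption~\ref{a5} fails for every $\varepsilon>0$.

\subsection{The Factor $L$ and the Step Size}\label{ex2}
Take one full-width device, $F(\w)=\frac L2\|\w\|^2$, $\tau=1$, and $\w^1\ne0$. All five assumptions hold with $\mu=L$, $\varepsilon=1$, $\delta=0$, and a finite $G$. Also $\tilde\Delta=0$.

At $T=1$, inequality \eqref{old} is an equality for every $\lambda$, so the factor $L$ cannot be reduced. Next take $\lambda=1/9$, which violates the step size restriction. The first step multiplies the model by $-4/5$, and \eqref{old} at $T=2$ would say $16/25\le10/19$, which is false.

\section{Conclusion}
Measuring each local error with the weights that the server will apply to it reduces the analysis of FedPMT to an SGD expansion and a tangent inequality. This proves the theorem of Wu, Wang, and Narayana, in its corrected form, with a smaller constant and a wider range of step sizes. Some condition linking the masks to the data is unavoidable, and assigning the widths at random is one way to meet it.

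\appendix
\subsection{Proof of Lemma 1}\label{pl1}
The first bound follows from Assumption~\ref{a3} by the conditional Jensen inequality. Strong convexity gives $\mu\|\w^t-\w^*\|\le\|\nabla F(\w^t)\|$, so by Jensen's inequality and \eqref{sample},
\[
\mu^2\Gamma_t\le\E\|\nabla F(\w^t)\|^2\le\Eb\|\nabla F_k(\w^t)\|^2\le G^2 .
\]
By \eqref{local}, $\w_k^r-\w^t$ is a sum of $r$ terms, each of root mean square at most $\eta_tG$ under $\Eb$. Minkowski's inequality gives the last bound. \hfill$\square$

\subsection{Proof of Lemma 2}\label{pl2}
Write $\eta=\eta_t$ and set
\[
\Phi_r=\E\sum_{k\in\cS}\|\w_k^r-\w^*\|_k^2,\qquad V_r=\E\sum_{k\in\cS}\|\g_k^r\|_k^2 .
\]
These are finite by Lemma~\ref{l1} and Assumption~\ref{a3}. Proposition~\ref{jensen} and \eqref{agg} give $\Phi_0=\Gamma_t$ and $\Gamma_{t+1}\le\Phi_\tau$.

$\bullet$ \textit{One local step.} Since $A_k$ vanishes wherever $f_k$ does, the mask in \eqref{local} can be dropped inside $\|\cdot\|_k$. Expanding the square and using unbiasedness,
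\begin{equation}\label{expand}
\Phi_{r+1}=\Phi_r-2\eta Q_r+\eta^2V_r .\tag{A1}
\end{equation}
Assumption~\ref{a2} with $\w'=\w-\nabla F_k(\w)/L$ gives $\|\nabla F_k(\w)\|^2\le2L(F_k(\w)-F_k^*)$. As $F_k(\w)\le h_k(\w)+F_k(\w^*)$, we get
\begin{equation}\label{self}
\Eb\|\nabla F_k(\w_k^r)\|^2\le2L(H_r+\Lambda).\tag{A2}
\end{equation}
By \eqref{weights}, unbiasedness, and Assumption~\ref{a4}, it follows that $V_r\le\rho\,\Eb\|\g_k^r\|^2\le\rho(\delta^2+2L\Lambda+2LH_r)$. Together with $Q_r\ge\varepsilon H_r$, this gives
\begin{equation}\label{step}
\Phi_{r+1}\le\Phi_r-\gamma H_r+\eta^2\rho(\delta^2+2L\Lambda),\tag{A3}
\end{equation}
where $\gamma=2\eta(\varepsilon-\eta\rho L)$ lies in $[\eta\varepsilon,2\eta]$.

$\bullet$ \textit{Bounding $H_r$.} By \eqref{sample} and strong convexity, $H_0=\E[F(\w^t)-F(\w^*)]+\frac\mu2\Gamma_t\ge\mu\Gamma_t$. By Lemma~\ref{l1}, the vector $\nabla h_k(\w^t)=\nabla F_k(\w^t)+\mu(\w^t-\w^*)$ has root mean square at most $2G$. The convex function $h_k$ lies above its tangent at $\w^t$, so the Cauchy--Schwarz inequality and Lemma~\ref{l1} yield
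\begin{align}
H_r&\ge H_0+\Eb\langle\nabla h_k(\w^t),\w_k^r-\w^t\rangle\notag\\
&\ge\mu\Gamma_t-2r\eta G^2 .\label{tangent}\tag{A4}
\end{align}
Hence $-\gamma H_r\le-\eta\mu\varepsilon\Gamma_t+4r\eta^2G^2$. Insert this in \eqref{step} and sum over $0\le r<\tau$. Since $\sum_r4r=2\tau(\tau-1)$, the result is \eqref{round}. \hfill$\square$

\subsection{Proof of Theorem 1}\label{pt}
Let $v=\max\{(\lambda+1)\Gamma_1,\,4B/(\mu\varepsilon)^2\}$. We show by induction that $\Gamma_t\le v/(t+\lambda)$ for $t\le T$. This is clear for $t=1$. Suppose that it holds for some $t<T$, and put $s=t+\lambda$.

If $s\ge2\tau$, then Lemma~\ref{l2} gives
\[
\Gamma_{t+1}\le\Bigl(1-\frac{2\tau}{s}\Bigr)\frac vs+\frac{\tau v}{s^2}=\frac{(s-\tau)v}{s^2}\le\frac{v}{s+1}.
\]
Otherwise $s<2\tau$. The step size restriction implies $s\ge4\rho L/(\mu\varepsilon^2)\ge4$, so $\tau\ge2$ and $s+1\le8(\tau-1)$. Lemma~\ref{l1} then gives
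\[
(s+1)\Gamma_{t+1}\le8(\tau-1)G^2/\mu^2\le4B/\mu^2\le v .
\]

Smoothness gives $\E[F(\w^T)-F(\w^*)]\le\frac L2\Gamma_T$, which proves \eqref{new}. Since $\rho\le\psi$ and $\tau-1\le(\tau-1)^2$, we have $B\le\Delta$ term by term, and \eqref{old} follows. \hfill$\square$

\subsection{Proof of Corollary 1}\label{pc}
A convex function satisfying Assumption~\ref{a2} has an $L$-Lipschitz gradient \cite[Thm.~2.1.5]{Nesterov}. The difference $Q_r-Q_0$ is the expected sum over $k\in\cS$ of
\begin{multline*}
\langle\w_k^r-\w^t,A_k\circ\nabla F_k(\w_k^r)\rangle\\
+\langle\w^t-\w^*,A_k\circ(\nabla F_k(\w_k^r)-\nabla F_k(\w^t))\rangle .
\end{multline*}
By \eqref{weights}, Cauchy--Schwarz, and Lemma~\ref{l1}, it is at least $-\rho(1+L/\mu)r\eta G^2\ge-2\rho(L/\mu)r\eta G^2$. Also $Q_0\ge\varepsilon H_0\ge\varepsilon\mu\Gamma_t$ and $V_r\le\rho G^2$. Summing \eqref{expand} therefore gives \eqref{round} with $B'$ in place of $B$, for any step size. The induction of Appendix~\ref{pt} applies, since in the case $s<2\tau$ we have directly $(s+1)G^2\le4(2\tau-1)G^2\le4B'$.

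For the last claim, set $A_k=0$ for $k\notin\cS$. If the widths are dealt at random, symmetry and \eqref{weights} give $\E[A_k[l]\mid\w^t]=1/|\cK|$. Thus $\sum_kA_k\circ\nabla F_k(\w^t)$ has conditional mean $\nabla F(\w^t)$. The same is true by \eqref{weights} if all $F_k$ are equal. In both cases $Q_0=\E\langle\w^t-\w^*,\nabla F(\w^t)\rangle\ge H_0$ by strong convexity. \hfill$\square$

\subsection{Sending Only the Last Gradient}\label{last}
Suppose that \eqref{agg} is replaced by $\w^{t+1}=\w^t-\eta\sum_kA_k\circ\g_k^r$ with $r=\tau-1$. We show that \eqref{old} still holds under the hypotheses of \cite{FedPMT}. These include \eqref{oldstep} and the second moment bound $G^2$ for each device, given $\cS$ and the widths.

Put $\mathbf d_k=\w_k^r-\w^t$. Proposition~\ref{jensen} with $\x_k=\w^t-\w^*-\eta\g_k^r$ gives
\begin{multline*}
\Gamma_{t+1}\le\Gamma_t-2\eta Q_r+\eta^2V_r\\
+2\eta\,\E\sum_{k\in\cS}\langle A_k\circ\mathbf d_k,\nabla F_k(\w_k^r)\rangle .
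\end{multline*}
Order the participants by decreasing width. The masks are nested, so the weights of the $j$-th participant are at most $1/j$. Since $\sum_jj^{-2}\le2$, we get $\E\sum_k\|A_k\circ\mathbf d_k\|^2\le2r^2\eta^2G^2$. By $2ab\le a^2+b^2$ and \eqref{self}, the last term above is at most $2r^2\eta^2G^2+2\eta^2L|\cS|(H_r+\Lambda)$.

Bound $Q_r$, $V_r$, and $H_r$ as in Appendix~\ref{pl2}, now with $\gamma=2\eta(\varepsilon-\eta L(\rho+|\cS|))$, which lies in $[\eta\varepsilon,2\eta]$ by \eqref{oldstep}. This gives $\Gamma_{t+1}\le(1-\eta\mu\varepsilon)\Gamma_t+\eta^2B''$, where
\[
B''=(2r^2+4r)G^2+\rho\delta^2+2L(\rho+|\cS|)\Lambda\le\Delta .
\]
As $s\ge4$, the first case of the induction in Appendix~\ref{pt}, with $1$ and $\Delta$ in place of $\tau$ and $B$, proves \eqref{old}. \hfill$\square$

\end{document}
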